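\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\q}{x_{\mathrm{test}}}
\newcommand{\eicl}{e_{\mathrm{ICL}}}
\newcommand{\Var}{\operatorname{Var}}

\title{When can linear attention learn \\ even teachers from Boolean tokens?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Gaussian tokens, a reduced linear-attention block treats everything in a single-index teacher $y=f(x^\top w)+\varepsilon$ as noise, apart from the linear Hermite mode. We ask whether this remains true on Boolean tokens when depth and width are unrestricted. Our networks are unmasked, have a marked query, and use no biases, positional encodings or feed-forward layers. Our links are even, so they have no linear mode. The context length $\ell$ is superlinear and at most polynomial in the dimension $d$, and the noise variance $\rho$ vanishes no faster than a small power of $1/d$. For nonnegative even step functions we prove a sharp transition at $\ell=\frac{d}{2p}\log_2(1/\rho)$, where $p$ is the fraction of nonzero clean labels. Below this length the optimal error tends to zero. Above it, no network asymptotically beats a constant prediction. On Gaussian tokens, learning fails on both sides. Thus the nonlinearity--noise equivalence is not universal for deep linear attention, and a longer context can destroy in-context learning completely. The positive half is an existence result and does not bound the size of the network.
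\end{abstract}

\section{Introduction}

Solvable models of in-context learning (ICL) often pair linear attention with Gaussian covariates \citep{lu}. In that setting, \citet{letey} derived a nonlinearity--noise equivalence for a reduced one-layer model. A single-index teacher behaves like its linear part with extra label noise, and a teacher with no linear part behaves like pure noise at every context length. The Gaussian assumption looks harmless here. For a learner who sees all the examples, the limiting mutual information of a generalised linear model is the same for Gaussian and Boolean designs \citep{barbier}.

Existing routes past the linear mode add a nonlinear module. \citet{oko} place one before attention. \citet{gu} compare placing it before and after attention, assuming a nonzero linear mode. For attention alone, \citet{sun} show that no depth improves on the best linear predictor in their architecture. That obstruction concerns which functions of the query can be represented, and it disappears once the query token carries a marker. A statistical obstruction remains: at any depth, the network sees the context only through its Gram matrix.

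We ask whether this Gram matrix hides an even teacher when the tokens are Boolean. For step-function teachers at small noise, the answer changes sharply with the context length, and it is the \emph{shorter} contexts that succeed. We locate the transition with its exact constant. The lower bound holds for every function of the Gram matrix and the query, so it covers all depths, widths and pretraining procedures. We also show that the successful phase is absent for Gaussian tokens.

The mechanism resembles the wiretap channel of \citet{wyner}, where irrelevant random bits conceal a message by exhausting a channel's capacity. Our lower bound uses a truncated second moment, as does the all-or-nothing transition of \citet{reeves}, although there more data helps. As a tool, we need to recover sign vectors from their Gram matrix. \citet{kueng} do this efficiently for $\ell=O(\sqrt d)$, and the uniqueness results of \citet{slawski} require $\ell<d$. We need $\ell\gg d$, so we include a proof for that range.

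\section{Setup}

\paragraph{Tasks and tokens.}
Draw $w\sim\cN(0,I_d)$. A prompt contains $\ell$ independent examples
\[
y_i=f(x_i^\top w)+\varepsilon_i,\qquad \varepsilon_i\sim\cN(0,\rho),
\]
and a query $\q$, whose label $y_{\mathrm{test}}$ is generated in the same way. Covariates are either \emph{Gaussian}, with law $\cN(0,I_d/d)$, or \emph{Boolean}, uniform on $\{\pm d^{-1/2}\}^d$.

\paragraph{Nonlinearity.}
Call $f$ \emph{admissible} if it is even, bounded, not almost everywhere constant, and piecewise regular in the following sense. The line splits into finitely many intervals, on each of which $f$ is Lipschitz and is either identically zero or nonzero almost everywhere. A \emph{step link} is an admissible $f\ge0$ that is constant on each interval. For example, $\cos z$ is admissible and $\mathbf 1\{|z|>1\}$ is a step link. For $g\sim\cN(0,1)$, put
\[
p=\Prob(f(g)\ne0),\qquad V_f=\Var f(g).
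\]
Evenness gives $\E[gf(g)]=0$. The best constant prediction has error $\rho+V_f+o(1)$.

\paragraph{Small-noise limit.}
We let $d\to\infty$ with
\begin{equation}\label{eq:limit}
\alpha=\ell/d\to\infty,\qquad \ell\le d^{O(1)},\qquad \rho\to0,\qquad \rho\ge d^{-c_f},
\end{equation}
where $c_f>0$ is a small constant depending only on $f$. Both $\alpha$ and $1/\rho$ may diverge arbitrarily slowly.

\paragraph{Deep linear-attention predictor.}
The tokens are $z_i=(x_i,y_i,0)$ for $i\le\ell$ and $z_{\ell+1}=(\q,0,1)$. One linear map embeds each $z_j$ as a vector $h_j$ of any width. The network then applies any number of layers
\[
h_j\longmapsto h_j+\frac1\ell\sum_{a}\sum_{i=1}^{\ell+1}V_ah_i\,(h_i^\top W_ah_j),
\]
each with its own finite set of heads $(V_a,W_a)$. The prediction $\widehat y$ is a linear function of the final $h_{\ell+1}$. We study
\[
\eicl=\inf\E(y_{\mathrm{test}}-\widehat y)^2,
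\]
where the infimum runs over all such networks. The reduced predictor of \citet{letey} belongs to this class, by Lemma~\ref{lem:poly} below.

\section{Theoretical results and analysis}

Define the critical context ratio
\[
\alpha_*=\frac1{2p}\log_2\frac1\rho .
\]

\begin{result}[Sharp transition in context length]\label{res:main}
For every admissible $f$ there is $c_f>0$ such that the following hold in the limit \eqref{eq:limit}, for each fixed $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If the tokens are Boolean, $f$ is a step link and $\alpha\le(1-\epsilon)\alpha_*$, then $\eicl\to0$.
\item[(b)] If the tokens are Boolean and $\alpha\ge(1+\epsilon)\alpha_*$, then $\eicl\to V_f$.
\item[(c)] If the tokens are Gaussian, then $\eicl\to V_f$, with no condition relating $\alpha$ to $\alpha_*$.
\end{enumerate}
\end{result}

The three parts are proved in Appendices~\ref{app:below}, \ref{app:above} and \ref{app:gauss}. To see where $\alpha_*$ comes from, let $X$ have rows $x_i$. The network observes
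\[
G=(X^\top X,\;X^\top y,\;|y|^2).
\]
For Boolean tokens and $\alpha\le\alpha_*$, the first block determines the rows of $X$ up to order and sign. It says nothing about the signs. The second block then acts as $d$ uses of a Gaussian channel, which carry about $\frac d2\log_2(1/\rho)$ bits. The message has two parts. The pattern of clean labels, which identifies the task, costs only $O(d\log\alpha)=o(\ell)$ bits for a step link. The signs of the examples with nonzero label cost about $p\ell$ bits, although they are irrelevant to an even teacher. When the signs fit through the channel, the labels can be decoded with them. When they do not, they conceal the labels.

\paragraph{Failure of Gaussian universality.}
The two token laws have the same first three moments, and $x^\top w$ has the same limit under both. Yet for step links below $\alpha_*$, one gives vanishing error and the other gives the trivial error. A Gaussian matrix $X$ is determined by $X^\top X$ only up to an arbitrary orthogonal mixing of the examples, so the first decoding step is unavailable. In particular, matching low-order moments does not suffice to extend the equivalence of \citet{letey} to unrestricted networks.

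\paragraph{Phase transition in the proportional limit.}
The transition is also present when $d\to\infty$ at fixed $\alpha$ and $\rho$. For a step link and $\epsilon\in(0,1)$, there are $\alpha_0,\rho_0>0$ such that, for Boolean tokens, $\alpha\ge\alpha_0$ and $0<\rho\le\rho_0$,
\[
\limsup_{d\to\infty}\eicl\le\epsilon\ \text{ if }\alpha\le(1-\epsilon)\alpha_*,
\qquad
\liminf_{d\to\infty}\eicl\ge V_f-\epsilon\ \text{ if }\alpha\ge(1+\epsilon)\alpha_* .
\]
Otherwise a diagonal sequence would contradict Result~\ref{res:main}. The optimal error is therefore not monotone in $\ell$, even though the network is chosen afresh for each length. It cannot simply ignore the extra examples, because they have already been summed into $G$.

\section{Conclusion}
Whether deep linear attention mistakes an even teacher for noise depends on the token law and the context length. For step links in the regime \eqref{eq:limit}, Boolean tokens allow vanishing error up to $\ell\sim\frac d{2p}\log_2(1/\rho)$ and no learning beyond it, while Gaussian tokens allow none. We have not shown that small or trained networks reach the successful phase, or that smooth links have one. Biases, causal masks and positional encodings expose more than $G$, and our lower bounds do not cover them.

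\appendix

\section{Reduction to the Gram matrix}

From now on we rescale so that covariates have entries of unit variance and $w\sim\cN(0,I_d/d)$. Let $B=\sup|f|$. The constants $C,c>0$ depend only on $f$, and ``with high probability'' means with probability tending to one. Call $w$ \emph{regular} if $\big||w|-1\big|\le d^{-1/4}$ and $\|w\|_\infty\le d^{-1/3}$. This holds with high probability. Estimates conditional on $w$ are uniform over regular $w$. For such $w$, the central limit theorem gives $\E_xf(w\cdot x)^2\to\E f(g)^2$ and $\Prob_x(f(w\cdot x)\ne0)\to p$.

\begin{lemma}[Network outputs]\label{lem:poly}
The possible outputs $\widehat y$ are exactly the polynomials in $(G,\q)$. Moreover, $\eicl$ is the least error of any measurable function of $(G,\q)$.
\end{lemma}

\begin{proof}
Let $\tilde G=\sum_{i\le\ell+1}z_iz_i^\top$. Its last column is $z_{\ell+1}$, so polynomials in $\tilde G$ are the same as polynomials in $(G,\q)$. By induction on depth, $h_j=Mz_j$ for all $j$, with one matrix $M$ that is polynomial in $\tilde G$.

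Conversely, keep $z_j$ in the first coordinates of $h_j$. Call a coordinate a register if it vanishes on all context tokens. The marker is a register holding $1$. The head $V=\ell e_te_a^\top$, $W=e_be_r^\top$ writes $\tilde G_{ab}$ times register $r$ into an unused coordinate $t$, which becomes a register. This produces every monomial, and the readout adds them.

Finally, $(G,\q)$ has a moment generating function that is finite near zero. Hence polynomials are dense in $L^2$ of its law.
\end{proof}

\begin{lemma}[Criterion for trivial error]\label{lem:null}
Suppose there are an event $\mathcal G$ of high probability and a probability law $Q$, not depending on $w$, such that $\Prob(\mathcal G,\,G\in\cdot\mid w)\le e^{o(d)}Q(\cdot)$ uniformly in $w$. Then $\eicl=\rho+V_f+o(1)$.
\end{lemma}

\begin{proof}
Let $w'$ be a fresh sample from the posterior given $G$. Lemma~\ref{lem:poly} gives
\[
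\eicl=\rho+\tfrac12\E\big(f(w\cdot \q)-f(w'\cdot \q)\big)^2 .
\]
If $G$ were drawn from $Q$, then $w'$ would be independent of $w$. So, for fixed $\eta>0$, the spherical cap bound gives
\[
\Prob\big(\mathcal G,\ |w\cdot w'|\ge\eta|w||w'|\big)\le e^{o(d)}\,2e^{-\eta^2d/2}\to0 .
\]
Both vectors have the prior as their marginal law, so both are regular with high probability. By the Lindeberg theorem, $(w\cdot \q,w'\cdot \q)$ converges to a pair of independent standard Gaussians. The claim follows since $f$ is bounded and almost everywhere continuous.
\end{proof}

\begin{lemma}[Token recovery]\label{lem:rec}
There is an absolute $c_0>0$ such that, if $\ell\le c_0d\log d$, a uniform $X\in\{\pm1\}^{\ell\times d}$ has the following property with high probability. Every $X'\in\{\pm1\}^{\ell\times d}$ with $X'^\top X'=X^\top X$ is obtained from $X$ by a signed permutation of the rows.
\end{lemma}

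Lemma~\ref{lem:rec} is proved in Appendix~\ref{app:rec} and is used only for part (a). We take $c_f=\min(pc_0,10^{-3})$, which ensures $\alpha_*\le c_0\log d$.

\section{Learning below the threshold}\label{app:below}

We prove Result~\ref{res:main}(a). Fix a small $\eta>0$. Call $(\tau,u)\in\{\pm1\}^\ell\times\R^d$ \emph{feasible} if $f(u\cdot x_i)\ne0$ for at most $(p+\eta)\ell$ indices. Let $(\hat\tau,\hat w)$ be a feasible minimiser of
\[
\Big|X^\top y-\sum_i\tau_if(u\cdot x_i)x_i\Big| ,
\]
and predict $f(\hat w\cdot\q)$. If no pair is feasible, predict $0$. Since $f$ is even, the set of minimising $u$ is unchanged when the $x_i$ in the sum are permuted or flipped. By Lemma~\ref{lem:rec}, this rule can be carried out from $G$ with high probability.

With high probability $(\mathbf 1,w)$ is feasible, and Chebyshev's inequality bounds its residual by $|X^\top\varepsilon|\le2\sqrt{\rho\ell d}$. For a feasible pair put $\Delta_i=f(w\cdot x_i)-\tau_if(u\cdot x_i)$. At the minimiser we then have
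\begin{equation}\label{eq:close}
|X^\top\Delta|\le4\sqrt{\rho\ell d}.
\end{equation}
We show that, with high probability, no feasible $\Delta$ with at least $\eta\ell$ nonzero entries satisfies \eqref{eq:close}.

The set of candidates depends on $X$, so we expose the rows in two stages. Fix a set $I$ of $\lceil\eta\ell\rceil$ rows and nonzero values for $\Delta_I$. Since $f$ takes finitely many values, there are at most $e^{C\ell\eta\log(1/\eta)}$ such choices. Now condition on $w$ and on the rows outside $I$. The pattern $(f(u\cdot x_i))_{i\notin I}$ is constant on each face of an arrangement of $O(\ell)$ hyperplanes in $\R^d$. It therefore takes at most $(C\alpha)^d=e^{o(\ell)}$ values. Including the signs, there are at most $2^{(p+\eta)\ell}e^{o(\ell)}$ candidates for $\Delta_{I^c}$, and this list does not depend on the rows in $I$.

For each candidate, the $d$ coordinates of $X^\top\Delta$ are independent under the remaining randomness. By the Littlewood--Offord inequality of \citet{erdos}, each falls in any given interval of length $t=\sqrt{\rho\ell}\ge1$ with probability at most $Ct/\sqrt{\eta\ell}$. Summing over such intervals gives $\E\exp(-(X^\top\Delta)_j^2/t^2)\le C\sqrt{\rho/\eta}$. By Markov's inequality, \eqref{eq:close} has probability at most $(C\rho/\eta)^{d/2}$. Since $d=o(\ell)$, the union bound is at most
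\[
2^{p\ell}\,e^{C\ell\eta\log(1/\eta)+o(\ell)}\rho^{d/2}.
\]
Here $\rho^{d/2}=2^{-p\alpha_*d}\le2^{-p\ell/(1-\epsilon)}$, so the bound tends to zero for small $\eta$.

Because $f\ge0$, the equality $\Delta_i=0$ implies $f(\hat w\cdot x_i)=f(w\cdot x_i)$. Thus $\hat w$ reproduces all but $\eta\ell$ of the clean labels. As $u$ varies, the sets $\{x:f(u\cdot x)\ne f(w\cdot x)\}$ induce at most $(C\alpha)^d=e^{o(\ell)}$ subsets of any $2\ell$ points. The Vapnik--Chervonenkis inequality then bounds the disagreement probability on a fresh query by $\eta+o(1)$. Lemma~\ref{lem:poly} gives $\eicl\le\rho+B^2\eta+o(1)$, and we let $\eta\to0$. \qed

\section{Failure above the threshold}\label{app:above}

We prove Result~\ref{res:main}(b) by checking the hypothesis of Lemma~\ref{lem:null}.

\paragraph{Revealing the tokens up to sign.}
Write $x_i=\sigma_i\bar x_i$, with $\bar X$ and $\sigma$ independent and uniform. Put $F(x)=f(w\cdot x)$ and
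\[
\xi_i=\sigma_iy_i=\sigma_iF(\bar x_i)+\varepsilon_i',
\]
where $\varepsilon'\sim\cN(0,\rho I)$ is independent of $(w,\bar X,\sigma)$. Then $G=(\bar X^\top\bar X,\bar X^\top\xi,|\xi|^2)$. Define
\[
\kappa=d\alpha^{3/4},\qquad s^2=\min(\rho\ell/2,\kappa),\qquad T=\sum_i\sigma_iF(\bar x_i)\bar x_i+sZ,
\]
with $Z\sim\cN(0,I_d)$ independent of $(w,\bar X,\sigma)$. Let $\mu$ be the density of $T$ given $(w,\bar X)$, and let $\mu_0$ be the density of $\cN(0,\ell\,\E f(g)^2I_d)$. We will prove that
\begin{equation}\label{eq:ratio}
\mu(T)\le e^{o(d)}\mu_0(T)\quad\text{with high probability.}
\end{equation}

This suffices. Since $\alpha\to\infty$, we have $\bar X^\top\bar X\succeq\ell I/2$ with high probability. On that event we can realise $\bar X^\top\xi=T+Z'$, where, given $\bar X$, the vector $Z'\sim\cN(0,\rho\bar X^\top\bar X-s^2I)$ is independent of $(w,\sigma,Z)$. Let $b$ be the norm of the component of $\xi$ orthogonal to the columns of $\bar X$. The noise in that component is independent of $(Z,Z')$, and $G$ is a function of $(\bar X,Z',T,b)$.

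A convex set in $\R^k$ has Gaussian surface area at most $4k^{1/4}$ \citep{ball}. Hence, given $(w,\bar X,\sigma,Z,Z')$, the density of $b$ is at most $4\ell^{1/4}\rho^{-1/2}$. Also $b\le(B+2)\sqrt\ell$ with high probability. As the reference law, keep the law of $(\bar X,Z')$, and independently draw $T\sim\mu_0$ and $b$ uniform on $[0,(B+2)\sqrt\ell]$. By \eqref{eq:ratio}, the likelihood ratio is at most $e^{o(d)}$ on an event of high probability. Passing to $G$ gives the hypothesis of Lemma~\ref{lem:null}.

\paragraph{A tilted second moment.}
Fix a regular $w$ and condition on the set of rows with $F(\bar x_i)\ne0$. We may assume it has size $n=(p+o(1))\ell$. These rows are independent, and we write $\E'$ for expectation under their common law. Put
\[
v=\E'F^2,\qquad \Sigma=\E'[F^2xx^\top].
\]
Then $nv=(1+o(1))\ell\,\E f(g)^2$. The diagonal entries of $\Sigma$ equal $v$. Bessel's inequality for the characters $x_jx_k$ gives $\|\Sigma-vI\|_F\le C$. So the eigenvectors with eigenvalue within $d^{-1/4}$ of $v$ span a subspace $\cH$ of codimension $O(\sqrt d)$.

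The squared norm of $T-sZ$ has mean $nvd$ and variance $O(nd^2+n^2d)$. Its component in $\cH^\perp$ has mean square $O(n\sqrt d)$, and $s^2=o(n)$. There is thus an event $\mathcal S$ of high probability on which $|T|^2$ and $|T_{\cH}|^2$ both equal $(1+o(1))nvd$. On $\mathcal S$,
\begin{equation}\label{eq:mu0}
\mu_0(T)=(2\pi e\,nv)^{-d/2}e^{o(d)}.
\end{equation}

Let $u\in\cH$ with $|u|^2=d/(2nv)$. Uniformly in such $u$,
\[
\E'\sinh^2(Fu\cdot x)=u^\top\Sigma u+O(|u|^4)\le a
\]
for some $a=(1+o(1))d/(2n)$. Define
\[
\psi(\theta)=\frac{\E'\sin^2(F\theta\cdot x)}{1+a},\qquad
J=\int_{\R^d} e^{-s^2|\theta|^2}(1-\psi(\theta))^n\,d\theta,\qquad
J_0=\Big(\frac{\pi}{nv}\Big)^{d/2}.
\]
Apply Plancherel's theorem to $\mu(t)e^{u\cdot t}$, use $|\cosh(\beta+i\gamma)|^2=1+\sinh^2\beta-\sin^2\gamma$, and average over the rows. This gives
\begin{align}
\E[\mu(T)e^{2u\cdot T}]
&=\frac{e^{s^2|u|^2}}{(2\pi)^d}\int e^{-s^2|\theta|^2}\big(1+\E'\sinh^2(Fu\cdot x)-\E'\sin^2(F\theta\cdot x)\big)^n d\theta\notag\\
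&\le(2\pi)^{-d}e^{d/2+o(d)}J.\label{eq:tilt}
\end{align}
Now average over $u$ on its sphere. The directions within angle $\pi/4$ of $T_{\cH}$ have measure $2^{-d/2+o(d)}$. On $\mathcal S$ they satisfy $2u\cdot T\ge d-o(d)$. Hence \eqref{eq:tilt} yields
\[
\E[\mu(T)\mathbf 1_{\mathcal S}]\le(2\pi e\,nv)^{-d/2}e^{o(d)}\,J/J_0 .
\]
By Markov's inequality and \eqref{eq:mu0}, it remains to prove $J\le e^{o(d)}J_0$.

\paragraph{Frequencies near the origin.}
We first show that
\begin{equation}\label{eq:Jk}
J_\kappa:=\int e^{-\kappa|\theta|^2-n\psi(\theta)}d\theta\le e^{o(d)}J_0 .
\end{equation}
If $|\theta|^2\le\alpha^{-2/3}$, then $n|\theta|^4=o(d)$. The bound $\sin^2t\ge t^2-t^4/3$ therefore gives
\[
n\psi(\theta)\ge(1-o(1))nv|\theta_{\cH}|^2-o(d).
\]
This region contributes at most $e^{o(d)}J_0(nv/\kappa)^{O(\sqrt d)}=e^{o(d)}J_0$. The remaining region contributes at most $e^{-d\alpha^{1/12}/2}(2\pi/\kappa)^{d/2}=o(J_0)$. This proves \eqref{eq:Jk}.

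If $s^2=\kappa$, then $J\le J_\kappa$ and we are done. Assume from now on that $s^2=\rho\ell/2<\kappa$, so that $\alpha<16\rho^{-4}$.

\paragraph{A lower bound on $\psi$.}
For $|\theta|^2\le4/\rho$, let $L=\{j:|\theta_j|>d^{-1/8}\}$, so $|L|\le d^{1/3}$. Let $U_L$ be the span of $w$ and the $e_j$ with $j\in L$, and put $r=\operatorname{dist}(\theta,U_L)$. We claim that, uniformly in such $\theta$ and in $1\le k\le8\rho^{-2}$,
\begin{equation}\label{eq:clt}
\psi(k\theta)\ge\chi(kr)-o(1),\qquad \chi(t):=\frac1{2p}\E\big[1-e^{-2f(g)^2t^2}\big].
\end{equation}
Note that $\chi(t)$ increases to $1/2$ as $t\to\infty$.

Let $\tilde x$ be a uniform sign vector $x$ with its coordinates outside $L$ replaced by standard Gaussians. Smoothing a $1$-Lipschitz test function at scale $\delta$ and applying Lindeberg replacement shows that the $W_1$ distance between $(w\cdot x,\theta\cdot x)$ and $(w\cdot\tilde x,\theta\cdot\tilde x)$ is at most
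\[
C\inf_{\delta>0}\Big(\delta+\delta^{-2}\sum_{j\notin L}|(w_j,\theta_j)|^3\Big)\le C(d^{-1/8}/\rho)^{1/3}\le d^{-1/25}.
\]
Since $\sum_{j\in L}w_j^2\to0$, the variable $w\cdot\tilde x$ converges to $g$ in total variation. Under an optimal coupling, the following therefore hold with high probability: the two pairs differ by at most $d^{-1/30}$, their first coordinates lie in the same Lipschitz piece of $f$, and $|k\theta\cdot x|\le\rho^{-3}$. The phases $kF\theta\cdot x$ and $kF(\tilde x)\theta\cdot\tilde x$ then differ by $O(\rho^{-3}d^{-1/30})=o(1)$.

Given $\tilde x_L$ and $w\cdot\tilde x$, the variable $\theta\cdot\tilde x$ is Gaussian with variance $r^2$. A Gaussian $N$ with any mean satisfies $\E\sin^2N\ge\frac12(1-e^{-2\Var N})$. Averaging, and dividing by $(1+a)\Prob(F\neq0)=p+o(1)$, proves \eqref{eq:clt}.

\paragraph{Splitting the integral.}
Choose a constant $R$ with $1-\chi(R)<2^{-(1-\epsilon/4)}$, and put $r_0=\alpha^{-7/16}$. There are $e^{o(d)}$ possible sets $L$. We split $J$ into three parts.

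\emph{First, $|\theta|^2>4/\rho$ or $r>R$.} In the former case $e^{-s^2|\theta|^2/2}\le e^{-\ell}$. In the latter case use \eqref{eq:clt} with $k=1$. The contribution is at most
\[
2^{-(1-\epsilon/4)n}(2\pi/s^2)^{d/2}\le 2^{-(1-\epsilon/4)n}(C/\rho)^{d/2}J_0=o(J_0),
\]
because $n\ge(1+\epsilon-o(1))\frac d2\log_2(1/\rho)$. This is the only use of the threshold.

\emph{Second, $r_0<r\le R$.} As in \citet{halasz}, we use $\psi(k\theta)\le k^2\psi(\theta)$ for integers $k$. Taking $k=\lceil1/r\rceil\le2/r_0\le8\rho^{-2}$ in \eqref{eq:clt} gives $\psi(\theta)\ge cr_0^2$. For each $L$, the region lies in the product of a ball of radius $2\rho^{-1/2}$ in $U_L$ and a ball of radius $R$ in $U_L^\perp$. Its total volume is at most $(CR^2/d)^{d/2}$. The contribution is thus at most
\[
e^{-cd\alpha^{1/8}}(CR^2\alpha)^{d/2}J_0=o(J_0).
\]

\emph{Third, $r\le r_0$.} Taking $r_0$-nets in the spaces $U_L$ covers this region by $e^{o(d)}$ balls of radius $2r_0$. Since $\kappa r_0^2=o(d)$, the ball centred at $\theta_0$ contributes at most
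\[
e^{o(d)}\int e^{-\kappa|\theta-\theta_0|^2}e^{-n\psi(\theta)}d\theta .
\]
Now $e^{-n\psi}$ is the characteristic function of a compound Poisson vector $Y$. The integral equals $(\pi/\kappa)^{d/2}\E e^{i\theta_0\cdot Y-|Y|^2/(4\kappa)}$, which is largest at $\theta_0=0$. It is therefore at most $J_\kappa$, and \eqref{eq:Jk} applies.

Together these give $J\le e^{o(d)}J_0$. \qed

\section{Gaussian tokens}\label{app:gauss}

We prove Result~\ref{res:main}(c). Fix a regular $w$ and let $\zeta=Xw/|w|\in\R^\ell$. Put $a=\zeta\cdot y/|\zeta|$ and $b=(|y|^2-a^2)^{1/2}$. The part of $X$ orthogonal to $w$ is independent of $(\zeta,y)$, and its law is invariant under orthogonal maps of $\R^\ell$. So the law of $G$ given $(\zeta,y)$ depends only on $w$ and $(|\zeta|,a,b)$.

Let $Q_\nu$ be the law of $G$ when $y\sim\cN(0,\nu I)$ is independent of $X$. It arises from the same conditional kernel, with the same law of $|\zeta|$. Let $Q$ be the uniform mixture of the $Q_\nu$ over $\nu\in\ell^{-1}\mathbb Z\cap(0,B^2+2]$. Choose such a $\nu$ within $1/\ell$ of $\E[y_1^2\mid w]$.

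Evenness gives $\E[\zeta_iy_i\mid w]=0$. By Chebyshev's inequality, $|a|\le d^{1/4}$ and $|b-\sqrt{\nu\ell}|\le d^{1/4}$ with high probability. Given $\zeta$, the variables $a$ and $b$ are independent, and their joint density is at most $4\ell^{1/4}/\rho$ by the bound of \citet{ball}. In the model defining $Q_\nu$, they are independent of each other and of $\zeta$, with laws $\cN(0,\nu)$ and $\sqrt\nu\,\chi_{\ell-1}$. Their density on the same box is then at least $e^{-C\sqrt d}$. The mixture weight of $Q_\nu$ is at least $c/\ell$, so Lemma~\ref{lem:null} applies. \qed

\section{Recovering Boolean tokens}\label{app:rec}

In this appendix all constants are absolute. We write $\oplus$ and $*$ for coordinatewise sum and product over $\F_2$, and identify binary vectors with their supports. We use three known results, with $k\ge1$.
\begin{enumerate}
\item[(F1)] If $\Gamma\subset\F_2^n$ has at least $2^{-k}|\Gamma|^3$ quadruples with sum zero, then some affine subspace of size at most $|\Gamma|$ contains $2^{-Ck}|\Gamma|$ of its points. This combines the Balog--Szemer\'edi--Gowers theorem \citep[Theorem 2.29]{tv} with the polynomial Freiman--Ruzsa theorem \citep{ggmt}.
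\item[(F2)] If a bilinear map $\beta$ over $\F_2$ vanishes on a $2^{-k}$ fraction of pairs, its trilinear form has slice rank at most $Ck$ \citep[Theorem 1.2, and the earlier proofs cited there]{lampert}. When both arguments lie in $\F_2^\ell$, it follows that $\beta(U,U)\subset V$ for subspaces with $\operatorname{codim}U,\dim V\le Ck$.
\item[(F3)] Let $W\subset\F_2^n$ be a nonzero subspace and $W^2$ the span of $W*W$. Then $W^2$ is a direct sum of at least $2\dim W-\dim W^2$ nonzero subspaces with disjoint supports \citep[Lemma 2.10 and Theorem 3.3]{mz}.
\end{enumerate}

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $S\subset\{0,1\}^\ell$ have size at least $2^{\ell-k}$, with $k\ge1$. Let $\phi:S\to\{0,1\}^\ell$ be injective. Suppose that, in $\mathbb Z^\ell$, $x_1+x_2=x_3+x_4$ implies $\phi(x_1)+\phi(x_2)=\phi(x_3)+\phi(x_4)$. Then there are a permutation matrix $P$ and a vector $b$ with $\phi(x)=Px\oplus b$ for at least $2^{\ell-Ck}$ points of $S$.
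\end{lemma}

\begin{proof}
For $D\in\F_2^\ell$ let $S_D=\{x:x,\,x\oplus D\in S\}$, of density $\delta_D$. The average of $\delta_D$ is at least $2^{-2k}$. View $S_D$ as the edge set of a bipartite graph between $\{0,1\}^D$ and $\{0,1\}^{D^c}$. Suppose its components have edge densities $e_i$ and occupy fractions $a_i,b_i$ of the two sides. Then
\[
\delta_D=\sum_ie_i\le\max_i\sqrt{e_i}\,\sum_i\sqrt{a_ib_i}\le\max_i\sqrt{e_i}.
\]
So some component $K_D$ has density at least $\delta_D^2$. For adjacent edges $x,x'\in S_D$, the hypothesis gives
\begin{equation}\label{eq:swap}
\phi(x)\pm\phi(x\oplus D)=\phi(x')\pm\phi(x'\oplus D),
\end{equation}
with plus signs if $x,x'$ agree off $D$ and minus signs if they agree on $D$.

\emph{Step 1: $\phi$ is often affine.} By \eqref{eq:swap}, $\phi(x)\oplus\phi(x\oplus D)$ is constant on $K_D$. The graph of $\phi$ therefore has at least $\sum_D|K_D|^2\ge2^{3\ell-8k}$ zero-sum quadruples. By (F1), an affine subspace of size at most $2^\ell$ contains $2^{\ell-Ck}$ points of that graph. Its fibres over the first factor have size at most $2^{Ck}$, so it is covered by $2^{Ck}$ graphs of affine maps. After shrinking $S$ and multiplying $k$ by a constant, we may assume $\phi(x)=Mx\oplus b$ on $S$. We redefine $S_D$ and $K_D$ for this smaller set. Injectivity gives $\operatorname{rank}M\ge\ell-k$.

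\emph{Step 2: $M$ nearly preserves products.} Let $\beta(D,a)=(MD*Ma)\oplus M(D*a)$. Take adjacent $x,x'\in S_D$ and put $a=x\oplus x'$. The vectors $\phi(x)$ and $\phi(x\oplus D)$ differ exactly on $MD$. So their integer sum determines $\phi(x)$ off $MD$, and their difference determines it on $MD$. By \eqref{eq:swap}, $a\subset D$ implies $Ma\subset MD$, and $D*a=0$ implies $MD*Ma=0$. In both cases $\beta(D,a)=0$. The linear map $\beta(D,\cdot)$ is thus constant on $K_D$, and its kernel has density at least $\delta_D^2$. Hence $\beta$ vanishes on at least a $2^{-4k}$ fraction of pairs.

\emph{Step 3: $M$ is nearly a permutation.} By (F2), for some $r\le Ck$ we have $\beta(U,U)\subset V$ with $\dim V\le r$ and $\dim U,\dim MU\ge\ell-r$. We may assume $r<\ell$, since otherwise one point suffices. Let $W=\{(a,Ma):a\in U\}$. Then $W^2\subset\{(y,My\oplus z):y\in\F_2^\ell,\,z\in V\}$, so $\dim W^2\le\ell+r$. By (F3), $W^2$ has at least $\ell-3r$ summands with disjoint supports. Those of dimension at least two therefore have total dimension at most $8r$.

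Since $W\subset W^2$, the projection of $W^2$ onto either half of the coordinates has dimension at least $\ell-r$. So each half meets the supports of at least $\ell-9r$ one-dimensional summands. There are at most $\ell+r$ such summands, so at least $\ell-19r$ meet both halves. Each of these gives a pair $(i,j)$ with $(Ma)_j=a_i$ on $U$, and no $i$ or $j$ is repeated. Extend this matching to a permutation $P$. Then $\operatorname{rank}(M\oplus P)\le20r$, so $\phi(x)\oplus Px$ takes at most $2^{20r}$ values on $S$.
\end{proof}

\begin{lemma}[Counting]\label{lem:count}
Let $\ell$ be large, $m\ge\ell/\log\ell$, and $h\ge1$ an integer. At most $2^{Chm}$ matrices $E\in\{0,\pm1\}^{\ell\times m}$ satisfy $E^\top x=0$ for at least $2^{\ell-h}$ vectors $x\in\{\pm1\}^\ell$.
\end{lemma}

\begin{proof}
Put $K=2^{C_1h}$ for a large constant $C_1$. Let $S\subset\{\pm1\}^\ell$ have density at least $2^{-h}$, and let $V\subset\{0,\pm1\}^\ell$ have size at least $K$. Let $\vartheta=\Prob(v\cdot x=0)$ for independent uniform $v\in V$ and $x\in S$. We claim that
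\begin{equation}\label{eq:anti}
\vartheta\le2^{-1/2},\qquad\text{and}\qquad \vartheta\le\ell^{-1/9}\ \text{ if also }|V|\ge2^{\ell/\log\ell}.
\end{equation}
The second bound is a variant, for smaller $V$, of a theorem of \citet{rao}.

For the first bound, draw $j=2h+2$ independent elements of $V$. A subspace of dimension at most $j$ contains at most $3^j$ ternary vectors \citep[cf.][]{odlyzko}. So the draws are linearly dependent with probability at most $j3^j/|V|\le2^{-j}$. If they are independent, a uniform sign vector is orthogonal to all of them with probability at most $2^{-j}$. Jensen's inequality gives $\vartheta^j\le2^{h+1-j}=2^{-j/2}$.

For the second bound, fix $\omega$ with $|\sin2\omega|\ge\ell^{-1/8}$ and put $q=\sqrt\ell$. For $\varphi:\{0,\pm1\}\to\mathbb C$ define $\hat\varphi(x)=\sum_a\varphi(a)e^{i\omega ax}$ on $\{\pm1\}$. Normalise $\sum_a|\varphi(a)|=1$ and set $\delta=1-\max|\varphi|$. Then
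\[
\E|\hat\varphi|^2\le\sum_{a,b}|\varphi(a)\varphi(b)\cos(\omega(a-b))|\le1-\delta\ell^{-1/4}/8 .
\]
One of the two values of $|\hat\varphi|^2$ obeys this bound, and the other is at most $1$. Hence
\[
\E|\hat\varphi|^q\le\exp\big(-c\min(1,\delta\ell^{1/4})\big).
\]
The entropy $H$ of $|\varphi|$ is at most $C\delta\log(e/\delta)\le C'(\min(1,\delta\ell^{1/4})+1/\ell)$. So $\E|\hat\varphi|^q\le e^{1/\ell-\gamma H}$ for an absolute $\gamma\in(0,1)$. Define $q_0\in(1,q]$ by $1-1/q_0=\gamma/q$. Jensen's inequality gives $e^{-\gamma H}\le\|\varphi\|_{q_0}^q$, with counting measure on $\{0,\pm1\}$. Thus $\E|\hat\varphi|^q\le e^{1/\ell}\|\varphi\|_{q_0}^q$ for all $\varphi$.

Since $q_0\le q$, this inequality tensorises by Minkowski's inequality \citep{beckner}. Apply the $\ell$-fold version to the uniform law on $V$, and restrict $x$ to $S$:
\[
\E_{x\in S}\big|\E_{v\in V}e^{i\omega v\cdot x}\big|\le\big(e\,2^h|V|^{-\gamma}\big)^{1/q}\le1/\ell .
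\]
Averaging over $\omega\in[0,2\pi]$ gives $\vartheta\le\ell^{-1}+\ell^{-1/8}$. This proves \eqref{eq:anti}.

Now let $E$ be as in the lemma and $S=\{x:E^\top x=0\}$. Draw the $t$ columns of a matrix $Y$ independently from $S$. Let $N_j$ count the ternary vectors orthogonal to the first $j$ columns. By \eqref{eq:anti}, each step multiplies this count, in conditional expectation, by at most $\ell^{-1/9}$ while it is at least $\max(K,2^{\ell/\log\ell})$. The factor is at most $2^{-1/2}$ while it is at least $K$. Markov's inequality in each of the two phases shows that $N_t\le K$ with probability at least $1/2$, for $t=\lceil C\ell/\log\ell\rceil$.

So a uniform $Y\in\{\pm1\}^{\ell\times t}$ satisfies both $E^\top Y=0$ and $N_t\le K$ with probability at least $2^{-ht-1}$. Any one $Y$ does so for at most $K^m$ matrices $E$. The number of matrices is therefore at most $2^{ht+1}K^m\le2^{Chm}$.
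\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Call two matrices equivalent if they differ by a signed permutation of the rows. A failure of uniqueness persists when rows are appended, so we may take $\ell=\lfloor c_0d\log d\rfloor$. Let $A$ consist of the first $m=\lfloor\delta d\rfloor$ columns of $X$. We choose $\delta$ below, and then take $c_0$ small in terms of $\delta$, so that in particular $m\ge\ell/\log\ell$.

A vector with $j\ge1$ nonzero entries is orthogonal to a random sign vector with probability at most $\min(1/2,j^{-1/2})$ \citep{erdos}. Therefore
\begin{equation}\label{eq:diss}
A^\top v\ne0\quad\text{for all nonzero }v\in\{0,\pm1,\pm2\}^\ell,
\end{equation}
except with probability $\sum_{j\le\sqrt m}(4\ell)^j2^{-m}+5^\ell m^{-m/4}=o(1)$. Fix $A$ satisfying \eqref{eq:diss}.

For $A'\in\{\pm1\}^{\ell\times m}$, let $S(A')$ be the set of sign vectors $x$ such that $A^\top x=A'^\top x'$ for some sign vector $x'$. Let $\nu(A')$ be its density. Both depend only on the equivalence class of $A'$. Choose one $x'$ for each $x\in S(A')$. By \eqref{eq:diss} these are distinct, and the map $\phi:x'\mapsto x$ preserves the relations in Lemma~\ref{lem:rigid}, after identifying $\{\pm1\}$ with $\{0,1\}$.

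Suppose $\nu(A')\ge2^{-k}$, with $k\ge1$. Lemma~\ref{lem:rigid} gives a signed permutation $P$ such that $(A-PA')^\top x=0$ for at least $2^{\ell-Ck}$ sign vectors $x$. The ternary matrix $(A-PA')/2$ determines the class of $A'$. By Lemma~\ref{lem:count}, at most $2^{C_2km}$ classes have $\nu\ge2^{-k}$, where $C_2$ is absolute.

Next, $\nu(A')>3/4$ forces $A'$ to be equivalent to $A$. Indeed, the domain of $\phi$ then contains more than $2^{\ell-2}$ edges $(x'_+,x'_-)$ of the cube in each direction $i$. For each of them, $v=(\phi(x'_+)-\phi(x'_-))/2$ is such that $A^\top v$ is the $i$th row of $A'$. By \eqref{eq:diss}, $v$ is the same for all these edges. The distinct vectors $\phi(x'_+)$ all agree with $v$ on its support, so that support has size one. Thus each row of $A'$ is a row of $A$ up to sign. No row is used twice, since otherwise $A'^\top x'$ would take at most $\frac342^\ell$ values.

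Finally, suppose $X'^\top X'=X^\top X$, and let $A'$ be the first $m$ columns of $X'$. Each of the other $d-m$ columns of $X$ then lies in $S(A')$. If $A'$ is equivalent to $A$, align the rows so that $A'=A$; then \eqref{eq:diss} gives $X'=X$. Group the inequivalent classes according to $2^{-k}<\nu\le2^{1-k}$. Each class in group $k$ has $\nu\le(3/4)^k$. The probability that any of them occurs is at most
\[
\sum_{k\ge1}\big(2^{C_2m}(3/4)^{d-m}\big)^k ,
\]
which tends to zero when $\delta$ is a small absolute constant.
\end{proof}

\end{document}
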